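\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LOp}{\mathrm{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Rad}{\mathfrak{R}}

\title{Sharp Sample Complexity of Neural Architectures\\ with Multivariate Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
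\maketitle

\begin{abstract}
Parhi and Unser introduced a family of regularized shallow networks whose neurons apply a radial nonlinearity to $m$ orthonormal projections of a $d$-dimensional input. The family runs from ordinary neural networks ($m=1$) to sparse kernel expansions ($m=d$). We ask how many samples its members need to learn a function of a few unknown projections of a Gaussian input. We find an explicit threshold for learning the Hermite component of degree $j\ge2$, whose exponent is sharp whenever $m$ is at least a fixed positive power of $d$. Below the threshold, every global minimizer misses that component, simultaneously for all admissible regularization operators and all regularization parameters. Above it, the Laplace nonlinearity learns the component. The threshold is not monotone in $m$. It is of order $d$ for $m=1$ and $d^{\lceil j/2\rceil}$ for $m=d$, but $d^{\lceil 2(j+1)/3\rceil}$ for $m=d/2$. Thus, sparse kernel expansions need roughly the square root of the $d^j$ samples of kernel ridge regression, and the architectures in the middle of the family are polynomially worse than those at either end.
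\end{abstract}

\section{Introduction}

A regularized learning method selects, among the many functions that fit a data set, one of small cost. In high dimension, the choice of cost determines how many samples are needed. A standard test is the \emph{multi-index model}, in which the response depends on the input $x\in\R^d$ through a bounded number of unknown linear projections. Shallow networks with univariate nonlinearities and an $\ell^1$-penalty adapt to such structure~\cite{Bach}. Kernel ridge regression does not: it needs about $d^j$ samples to learn a component of degree $j$~\cite{GMMM,Hsu}.

Parhi and Unser~\cite{PU} connected neural networks with kernel expansions through the architectures
\begin{equation}\label{eq:net}
x\mapsto c(x)+\sum_{n=1}^N v_n\,\rho(A_nx-t_n),\qquad A_n\in\R^{m\times d},\quad A_nA_n^\T=\Id,\quad t_n\in\R^m.
\end{equation}
Here, $c$ is a polynomial skip connection, $\rho:\R^m\to\R$ is the Green's function of an isotropic regularization operator, and the regularization cost is $\sum_n|v_n|$. We call $m$ the \emph{arity}. Each neuron is a function of the distance to an affine plane of dimension $k=d-m$. Arity $1$ gives classical neurons, and arity $d$ gives radial basis functions with learned centers~\cite{AU,UFW}. Since the orientations $A_n$ are learned, it is suggested in~\cite{PU} that these architectures can adapt to low-dimensional structure. This leads to the following question.
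\begin{quote}
\emph{If the regularization operator is chosen as well as possible, how does the sample complexity of learning a multi-index model depend on the arity?}
\end{quote}

To make it precise, let $\Xi_k$ be the set of pairs $(A,t)$ in \eqref{eq:net}. For a finite signed measure $\mu$ on $\Xi_k$, put $f_\mu(x)=\int\rho(Ax-t)\,d\mu(A,t)$, and call the total variation $\|\mu\|_\M$ the \emph{cost} of this network. We study the solutions $\hat f=\hat c+f_{\hat\mu}$ of
\begin{equation}\label{eq:problem}
\min_{c,\,\mu}\ \frac1M\sum_{i=1}^M\bigl(y_i-c(x_i)-f_\mu(x_i)\bigr)^2+\lambda\|\mu\|_\M,
\end{equation}
where $c$ ranges over the polynomials of a prescribed degree or is absent. For finitely supported $\mu$, this is the training problem of~\cite[Section~4]{PU}. We use only this form of the regularizer, and not its description by the $k$-plane transform.

\subsection{Main Contributions and Road Map}

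We show that, for Gaussian inputs, the degree-$j$ component of the target is learned at the sample size
\begin{equation}\label{eq:threshold}
M_j=\min_{q\ge2}\ \max\bigl\{d^{\,q-1},\ d\,m^{j-q}\,w^{1+\lfloor q/2\rfloor}\bigr\},\qquad w=\min\{m,k+1\},
\end{equation}
where $q$ is an integer. The precise statement is Theorem~\ref{thm:main}.

\paragraph{A Barrier for Every Admissible Operator}
If $m\ge d^\delta$ and $M\le d^{-\delta}M_j$, then no solution of \eqref{eq:problem} learns any component of degree $j$ or higher. This holds on a single event for all admissible operators and all $\lambda$, so both may be tuned with knowledge of the data and of the target. The main step is Theorem~\ref{thm:interp}, which interpolates the labels at a cost too small to represent a feature of degree $j$.

\paragraph{An Operator That Attains the Barrier}
If $M\ge d^\delta M_j$, then the operator $(\Id-m\Delta)^{(m+1)/2}$ learns all components of degree at most $j$. Its nonlinearity is a multiple of $e^{-|t|/\sqrt m}$. The main step is a localized complexity bound (Theorem~\ref{thm:complexity}).

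\paragraph{Consequences and Prior Work}
In Section~\ref{sec:examples}, we evaluate \eqref{eq:threshold} and find that the worst arity lies in the middle of the family. We also show that the barrier is caused jointly by orthogonal weight normalization and by admissibility. If either is dropped, $d^{2+\delta}$ samples can suffice for all degrees. In Section~\ref{sec:connections}, we compare our results and methods with earlier ones.

\section{Mathematical Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the other usual vector norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The restriction of $x$ to a set $S$ of coordinates is $x_S$. For functions, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle$ refer to the standard Gaussian measure. The probabilists' Hermite polynomials are denoted by $\He_n$.

The data are $M$ independent copies of
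\begin{equation}\label{eq:model}
x\sim\mathcal N(0,\Id),\qquad y=f_*(x)+\sigma\eta,\qquad f_*(x)=g(Ux).
\end{equation}
Here, $\eta$ is an independent standard Gaussian variable, $\sigma\ge0$, the matrix $U\in\R^{r\times d}$ has orthonormal rows, and $g:\R^r\to\R$ is measurable with polynomial growth. We write $g=\sum_{n\ge0}g_n$ for the decomposition into Hermite components of degree $n$.

All limits are taken as $d\to\infty$ with $r,g,\sigma,j,\delta$ fixed. Constants implied by $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on fixed quantities, but never on $d,m,M,U$, or $\rho$. The symbol $\lessapprox$ also hides a fixed power of $\log d$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-N})$ for every $N$. We shall intersect polynomially many such events without comment.

\subsection{Admissible Nonlinearities}

A $k$-plane-admissible operator $\LOp$~\cite[Definition~3.1]{PU} has a polynomial null space of some degree $n_\LOp\ge-1$, which supplies the skip connection. Its symbol is $\hat L_{\rm rad}(|\xi|)$, where $\hat L_{\rm rad}$ is real and continuous and does not vanish away from the origin. Moreover, $\hat L_{\rm rad}(\omega)\sim C|\omega|^\gamma$ at the origin, with $C>0$ and $\gamma\le n_\LOp+1$, and $\hat L_{\rm rad}$ grows at least like $|\omega|^{\gamma'}$ for some $\gamma'>m$. The associated nonlinearity has the $m$-variate Fourier transform $1/\hat L_{\rm rad}(|\cdot|)$. If $n_\LOp+1<m$, it therefore belongs to the following class.

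\begin{definition}
The class $\A_m$ consists of the inverse Fourier transforms of positive, radial, integrable functions on $\R^m$.
\end{definition}

This class contains the Gaussian and Mat\'ern functions of every bandwidth. In particular, it contains the \emph{Laplace nonlinearity}
\[
\rho_\star(t)=e^{-|t|/\sqrt m},
\]
which comes from a multiple of the admissible operator $(\Id-m\Delta)^{(m+1)/2}$. That operator has a trivial null space.

Every $\rho\in\A_m$ is continuous and vanishes at infinity. Hence, the vectors $\pm(\rho(Ax_i-t))_{i\le M}$ form, together with $0$, a compact set. By Carath\'eodory's theorem, \eqref{eq:problem} has a solution with finitely many neurons. For $y'\in\R^M$, we define
\[
\cost_\rho(y')=\inf\{\|\mu\|_\M:\ f_\mu(x_i)=y'_i,\ i=1,\dots,M\}.
\]

\subsection{Bessel Functions of Large Order}

Let $\vartheta$ be uniform on the unit sphere of $\R^m$, and define the entire function $\psi_m(z)=\E\cos(\sqrt{mz}\,\vartheta_1)$. In polar coordinates, every $\rho\in\A_m$ takes the form
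\begin{equation}\label{eq:spectral}
\rho(t)=\int_0^\infty\psi_m\bigl(\omega^2|t|^2/m\bigr)\,d\nu(\omega)
\end{equation}
with a finite positive measure $\nu$ on $(0,\infty)$. The next lemma is a quantitative form of the Gaussian limit used by Schoenberg~\cite{Schoenberg}.

\begin{lemma}\label{lem:bessel}
Fix integers $n,N\ge0$. For all sufficiently large $m$,
\begin{align}
\psi_m^{(n)}(z)&=(-1/2)^ne^{-z/2}\bigl(1+O(m^{-1/3})\bigr),&&z\in\mathbb C,\ |z|\le m^{1/3},\label{eq:bessel1}\\
|\psi_m^{(n)}(z)|&\lesssim(1+z)^{-N},&&z\ge0.\label{eq:bessel2}
\end{align}
\end{lemma}

\begin{proof}
We have $\psi_m(z)=\prod_l(1-mz/a_l^2)$, where the $a_l$ are the positive zeros of the Bessel function of order $m/2-1$. They satisfy $\sum a_l^{-2}=1/(2m)$ and $\sum a_l^{-4}=1/(2m^2(m+2))$~\cite[Chapter~XV]{Watson}. Thus, $\log\psi_m(z)=-z/2+O(|z|^2/m)$ for $|z|\le m^{1/3}+1$. Cauchy's estimates give \eqref{eq:bessel1}.

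The density of $\sqrt m\,\vartheta_1$ is a bounded multiple of $(1-u^2/m)_+^{(m-3)/2}$. For large $m$, its derivative of order $2N$ is $O((1+|u|)^{2N}e^{-u^2/4})$. Integration by parts gives \eqref{eq:bessel2} for $n=0$. The general case follows from $\psi_m'(z)=-\frac12\psi_{m+2}(mz/(m+2))$.
\end{proof}

\subsection{Concentration Inequalities}

Throughout, $\epsilon_i$ are independent random signs, and all matrices have size polynomial in $d$. We use the following standard facts.

\begin{proposition}[{see~\cite{BLM,Janson,Tropp,Vershynin}}]\label{prop:tools}\hfill
\begin{enumerate}
\item (Hypercontractivity.) A polynomial $P$ of bounded degree satisfies $\|P\|_4\lesssim\|P\|_1$, and $|P(x)|\lessapprox\|P\|_1$ w.o.p.
\item (Gaussian estimates.) For symmetric $Q$ and $n\ge1$, we have $\|x^\T Qx-\operatorname{tr}Q\|_n\lesssim\sqrt n\|Q\|_F+n\|Q\|$. A standard Gaussian $n_1\times n_2$ matrix has squared norm $\lessapprox n_1+n_2$ w.o.p.
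\item (Matrix Chernoff.) Let $X$ be a sum of independent positive semidefinite matrices of norm at most $R$. Then, w.o.p.,
\[
\lambda_{\min}(X)\ge\tfrac12\lambda_{\min}(\E X)-R\log^2d,\qquad\|X\|\le2\|\E X\|+R\log^2d.
\]
\item (Matrix Rademacher series.) For fixed matrices $Z_i$, w.o.p.,
\[
\Bigl\|\sum\epsilon_iZ_i\Bigr\|^2\lessapprox\Bigl\|\sum Z_iZ_i^\T\Bigr\|+\Bigl\|\sum Z_i^\T Z_i\Bigr\|.
\]
\item (Bernstein.) Let $\mathcal H$ be a finite set of functions with $\|h\|_n^n\le v\,n!\,K^{n-2}$ for all integers $n\ge2$, and let $D=\log(2|\mathcal H|)$. Then,
\[
\E\max_{h\in\mathcal H}\Bigl|\frac1M\sum_i\epsilon_ih(x_i)\Bigr|\lesssim\sqrt{vD/M}+KD/M.
\]
\end{enumerate}
\end{proposition}

The Rademacher average of a class $\F$ is $\Rad_M(\F)=\E\sup_{f\in\F}M^{-1}\sum_i\epsilon_if(x_i)$. It is nonincreasing in $M$.

\section{Main Results}

We fix an integer $j\ge2$ and a number $0<\delta\le1/2$. The threshold \eqref{eq:threshold} is nondecreasing in $j$ and satisfies
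\begin{equation}\label{eq:range}
dw\le M_j\le d^j.
\end{equation}
Indeed, every term of the minimum is at least $dw$, and the term $q=j+1$ equals $d^j$.

\subsection{The Cost of Features and the Cost of Labels}

We first determine how strongly a neuron can correlate with a feature of degree $j$. Let
\[
\Gamma_j(\rho)=\sup\bigl\{|\langle\rho(A\cdot-t),\He_j(u^\T\cdot)\rangle|:\ (A,t)\in\Xi_k,\ |u|=1\bigr\}.
\]
We divide the frequency axis into bands $E_s$. For even $j$, there is the single band $E_1=(0,\infty)$. For odd $j$, the bands are $E_1=(1/2,\infty)$ and $E_s=(s/2,s]$ for $s=1/2,1/4,\dots$. With $\nu$ as in \eqref{eq:spectral}, set
\begin{equation}\label{eq:I}
I=\max_s\int_{E_s}\omega^je^{-\omega^2/2}\,d\nu(\omega)>0.
\end{equation}
The maximum is attained because the integrals tend to zero with $s$.

\begin{lemma}\label{lem:corr}
For large $m$ and every $\rho\in\A_m$, we have $\Gamma_j(\rho)\lesssim m^{-j/2}I$.
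\end{lemma}

\begin{proof}
The correlation is the $j$th derivative at $\tau=0$ of $\E\rho(A(x+\tau u)-t)$. Since $Ax$ is standard Gaussian, this expectation equals
\[
\int\psi_m(z(\tau))\,e^{-\omega^2/2}\,d\nu(\omega),\qquad z(\tau)=\omega^2|t-\tau Au|^2/m.
\]
The quadratic polynomial $z$ satisfies $|z'|\le2\omega\sqrt{z/m}$ and $|z''|\le2\omega^2/m$. By the chain rule,
\[
|\partial_\tau^j\psi_m(z)|\lesssim m^{-j/2}\omega^j\sum_{j/2\le n\le j}z^{n-j/2}|\psi_m^{(n)}(z)|.
\]
The sum is bounded by \eqref{eq:bessel2}, which settles even $j$. For odd $j$, it is $O(\min\{z^{1/2},z^{-1/2}\})$. As $z^{1/2}$ is proportional to $\omega$, the suprema of this minimum over the bands have a bounded sum.
\end{proof}

For the Laplace nonlinearity, a cost of order $m^{j/2}$ suffices to represent features of degree $j$.

\begin{lemma}\label{lem:approx}
Let $\rho=\rho_\star$, let $P$ be a polynomial of degree at most $j$ on $\R^r$, and let $\varepsilon>0$. There is a constant $C$ such that, for all $d$, $m$, and $U$, some $\mu$ satisfies $\|\mu\|_\M\le Cm^{j/2}$ and $\|f_\mu-P(U\cdot)\|_4\le\varepsilon$.
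\end{lemma}

\begin{proof}
Powers of linear forms span the polynomials, and any unit vector is the first row of some $A$. It thus suffices to approximate $x_1^n$, $n\le j$, by translates of $\rho_\star$ on $\R^m$. These translates span a dense subspace of the Gaussian $L^4$-space because the Fourier transform of $\rho_\star$ has no zeros. This settles any bounded range of $m$.

Let $\phi(z)=e^{-\sqrt z}$ and $0\le h\le1/2$. The average of $\rho_\star(x-t)$ over $|t|=h\sqrt m$ has cost one and equals $\phi_{m,h}(|x|^2/m)$, where
\[
\phi_{m,h}(z)=\E\,\phi(z+h^2-2h\sqrt z\,\vartheta_1).
\]
As $m\to\infty$, this converges to $\phi(z+h^2)$ with all derivatives, uniformly on $[1/2,3]$. The functions $\phi,\dots,\phi^{(n)}$ are linearly independent on every interval, since $\phi$ is not an exponential polynomial. Hence, given $z_0\in[1,2]$, there are $h_0,\dots,h_n$ for which the matrix $(\phi^{(a)}(z_0+h_l^2))_{0\le a,l\le n}$ is invertible. For large $m$, a combination of the $\phi_{m,h_l}$ with bounded coefficients therefore equals $(z-z_0)^n+O(|z-z_0|^{n+1})$. This estimate holds for all $z\ge0$ because the combination is bounded.

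Take $z_0=1+\tau^2$ with $\tau\in[0,1]$, center this network at $-\tau\sqrt m\,e_1$, and multiply it by $m^{n/2}$. Up to $O(m^{-1/2})$ in $L^4$, the result is
\[
\bigl(m^{-1/2}(|x|^2-m)+2\tau x_1\bigr)^n.
\]
The $n$th difference of this expression in $\tau$, with step $1/j$, is a fixed nonzero multiple of $x_1^n$.
\end{proof}

The next two theorems contain the technical work. The first says that, below the threshold, the labels are cheaper than any feature of degree $j$. The second limits the ability of cheap networks to fit random labels.

\begin{theorem}\label{thm:interp}
Let $m\ge d^\delta$ and $M\le d^{-\delta}M_j$, and write $y=(y_i)_{i\le M}$. Then, w.o.p.,
\[
\sup_{\rho\in\A_m}\Gamma_j(\rho)\cost_\rho(y)\le d^{-\delta/4}.
\]
\end{theorem}

\begin{theorem}\label{thm:complexity}
Let $\rho=\rho_\star$ and $1\le m\le d$. Fix an integer $q\ge2$ and put $v_q=w^{\lfloor q/2\rfloor}m^{-q}$. For $B\le d^j$, let $\F_B=\{f_\mu:\|\mu\|_\M\le B,\ \|f_\mu\|_2\le1\}$. Then,
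\begin{equation}\label{eq:L4}
\sup_{f\in\F_B}\|f\|_4\lesssim1+B\sqrt{v_q}.
\end{equation}
If $\max\{d^{q-1},dw\}\le M\le d^{j+1}$, then
\begin{equation}\label{eq:rad}
\Rad_M(\F_B)\lessapprox\sqrt{d^{q-1}/M}+B\sqrt{dw\,v_q/M}.
\end{equation}
\end{theorem}

We prove Theorem~\ref{thm:interp} in Appendix~\ref{app:interp} and Theorem~\ref{thm:complexity} in Appendix~\ref{app:complexity}.

\subsection{Sample Complexity as a Function of the Arity}

\begin{theorem}\label{thm:main}
Consider the data \eqref{eq:model} and fix $\varepsilon>0$. Each of the following holds with probability tending to one.
\begin{enumerate}
\item Let $m\ge d^\delta$ and $M\le d^{-\delta}M_j$. Simultaneously for all $\rho\in\A_m$, all skip connections of degree less than $j$, and all $\lambda>0$, every solution of \eqref{eq:problem} satisfies
\[
\|\hat f-f_*\|_2^2\ge\sum_{n\ge j}\|g_n\|_2^2-\varepsilon.
\]
\item Let $1\le m\le d$ and $M\ge d^\delta M_j$. For $\rho=\rho_\star$, no skip connection, and $\lambda=m^{-j/2}/\log d$, every solution of \eqref{eq:problem} satisfies
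\[
\|\hat f-f_*\|_2^2\le\sum_{n>j}\|g_n\|_2^2+\varepsilon.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The representer theorem of~\cite{PU} assumes that the data determine a unique least-squares polynomial of degree $n_\LOp$. For $M\le d^{-\delta}M_j$ and large $d$, this forces $n_\LOp<j$ by \eqref{eq:range}. Item~1 therefore covers every admissible operator that satisfies this assumption.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Item 1.} Comparison with interpolants shows that every solution has $\|\hat\mu\|_\M\le\cost_\rho(y)$. Fix $n\ge j$. Since $M_n\ge M_j$, Theorem~\ref{thm:interp} applies with $n$ in place of $j$. The skip connection is orthogonal to $\He_n(u^\T\cdot)$, so
\[
|\langle\hat f,\He_n(u^\T\cdot)\rangle|\le d^{-\delta/4}\quad\text{for all }|u|=1.
\]
The function $g_n(U\cdot)$ is a finite combination of such ridge polynomials with fixed coefficients. For fixed $n_0$, the function $h=\sum_{j\le n\le n_0}g_n(U\cdot)$ thus satisfies
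\[
\|f_*-\hat f\|_2\|h\|_2\ge\langle f_*-\hat f,h\rangle=\|h\|_2^2-O(d^{-\delta/4}).
\]
It remains to take $n_0$ large.

\emph{Item 2.} Let $\mathcal E(f)=\|f-f_*\|_2^2+\sigma^2$ be the expected squared loss. Lemma~\ref{lem:approx} gives $f_0=f_{\mu_0}$ with
\[
\|\mu_0\|_\M\lesssim m^{j/2},\qquad\|f_0\|_4\lesssim1,\qquad\|f_0-f_*\|_2^2\le\sum_{n>j}\|g_n\|_2^2+\varepsilon/2.
\]
By Chebyshev's inequality, the objective at $\mu_0$ is at most $\mathcal E(f_0)+\varepsilon/4$ with probability tending to one. Suppose that this holds and that a solution has $\mathcal E(\hat f)>\mathcal E(f_0)+\varepsilon/2$. By convexity, some $\mu$ between $\mu_0$ and $\hat\mu$ satisfies
\begin{equation}\label{eq:bad}
\mathcal E(f_\mu)=\mathcal E(f_0)+\frac\varepsilon2,\qquad
\frac1M\sum_i(y_i-f_\mu(x_i))^2+\lambda\|\mu\|_\M\le\mathcal E(f_\mu)-\frac\varepsilon4.
\end{equation}
In particular, $f_\mu\in C\F_B$, where $B=m^{j/2}\log d$ and $C$ is a constant.

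By \eqref{eq:L4} with $q=2j$, the members of $C\F_B$ have $L^4$-norm $O(\log d)$. Replacing the loss by $\min\{(y-f(x))^2,\log^6d\}$ therefore changes its expectation by $o(1)$, uniformly over this class. The truncated loss is $O(\log^3d)$-Lipschitz.

Now let $q$ attain the minimum in \eqref{eq:threshold}. We apply \eqref{eq:rad} at the sample size $\lceil d^\delta M_j\rceil$ and use monotonicity to get $\Rad_M(\F_B)\lessapprox d^{-\delta/2}$. By symmetrization and contraction~\cite[Chapter~11]{BLM}, the empirical truncated loss is at least $\mathcal E(f)-o(1)$ for all $f\in C\F_B$, with probability tending to one. This rules out \eqref{eq:bad}.
\end{proof}

\subsubsection{Discussion}

For $m\ge d^\delta$ and $d^\delta M_j\le M\le d^{-\delta}M_{j+1}$, the theorem identifies the best achievable squared error over all admissible operators as $\sum_{n>j}\|g_n\|_2^2+o(1)$. The optimal learning curve is thus a staircase. Consecutive thresholds can coincide, in which case two degrees are learned at once. The proof of Item~1 also applies to minimum-cost interpolation and to every loss that is minimized by an exact fit.

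The formula \eqref{eq:threshold} has the following informal reading. A feature of degree $j$ costs $m^{j/2}$. If $d^{q-1}\ll M\ll d^q$, then polynomials of degree less than $q$ cannot memorize the labels, and the remaining part of a neuron has variance about $v_q$. A $k$-plane has $m(k+1)\asymp dw$ degrees of freedom, and optimizing over them multiplies the correlation with random labels by $\sqrt{dw}$. Memorization therefore costs about $\sqrt{M/(dw\,v_q)}$. Learning begins when this exceeds $m^{j/2}$.

Our results concern global minimizers, Gaussian inputs, and exponents. They do not determine logarithmic factors or the running time of any algorithm. For $m=d^{o(1)}$ we prove only the upper bound. In that regime, $M_j=d^{1+o(1)}$ has the same exponent as the number of unknown entries of $U$.

\section{Observations and Examples}\label{sec:examples}

Evaluation of \eqref{eq:threshold} gives
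\[
M_j\asymp\begin{cases}
d,&m=O(1),\\
d^{\lceil2(j+1)/3\rceil},&m\asymp k\asymp d,\\
d^{\lceil j/2\rceil},&k=O(1).
\end{cases}
\]
For example, the exponent in the second case is $\min_q\max\{q-1,\,j+2-\lceil q/2\rceil\}$. This is at most an integer $a$ exactly when $\lfloor3a/2\rfloor\ge j+1$. The table lists the limit of $\log M_j/\log d$ in several regimes.
\[
\begin{array}{l|cccccccc}
j&2&3&4&5&6&7&8&12\\\hline
m=1&1&1&1&1&1&1&1&1\\
m\asymp\sqrt d&2&2&2.5&3&3.5&4&4&6\\
m=d/2&2&3&4&4&5&6&6&9\\
k\asymp\sqrt d&2&2&3&3.5&4&4.5&5&7.5\\
m=d&1&2&2&3&3&4&4&6
\end{array}
\]
For $0<a<1$ and large $j$, the exponent is $2aj/(2+a)+O(1)$ when $m\asymp d^a$, and $2j/(4-a)+O(1)$ when $k\asymp d^a$.

Up to constants, $M_j$ increases with $m$ until $m=d/2$ and decreases afterwards. The cost of the target keeps the same order beyond $d/2$, but the orientations lose degrees of freedom, so memorization becomes more expensive. At $m=d/2$ and $j\le4$, learning the orientations gives no polynomial gain over the $d^j$ samples of kernel ridge regression.

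The barrier depends on both structural features of the architecture.

\begin{proposition}\label{prop:both}
Let $M\ge d^{1+\delta}m$ and $\lambda=1/\log d$, and omit the skip connection. In each of the following variants of \eqref{eq:problem}, $\|\hat f-f_*\|_2\to0$ in probability for every fixed $g$.
\begin{enumerate}
\item The nonlinearity is $e^{-|t|}\in\A_m$, but $AA^\T=\Id$ is relaxed to $\|A\|\le1$.
\item The weights are orthonormal and $m\to\infty$, but the nonlinearity is $\exp(-\bigl||t|-m^2\bigr|)$, which is radial and not positive definite.
\end{enumerate}
\end{proposition}

\begin{proof}
The functions $e^{-|u^\T x-\tau|}$, with $u$ a unit vector in the row space of $U$, approximate all powers of $u^\T x$. Their span thus approximates $f_*$. In the first variant, they are neurons. In the second, they are approximated in $L^4$ by the neurons with first row $u^\T$ and $t=(\tau-m^2)e_1$, because $|Ax-t|-m^2-(u^\T x-\tau)\to0$ in probability. Any fixed accuracy is therefore reached at cost $O(1)$.

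The neurons are bounded by one, Lipschitz in $O(dm)$ parameters, and negligible when $|t|$ exceeds a large power of $d$. A net argument and Hoeffding's inequality show that the networks of cost $O(\log d)$ have Rademacher average $\lessapprox\sqrt{dm/M}$. We conclude as in the proof of Item~2 of Theorem~\ref{thm:main}.
\end{proof}

\section{Connections to Kernel Methods and Variation Spaces}\label{sec:connections}

Ghorbani, Mei, Misiakiewicz, and Montanari~\cite{GMMM} established the staircase with steps at $d^j$ for kernel ridge regression on the sphere. A dimension count gives lower bounds of this order for any fixed kernel~\cite{Hsu}. Donhauser, Wu, and Yang~\cite{DWY} proved nonsharp polynomial barriers for many rotation-invariant kernels, input distributions, and bandwidths. These arguments use the fact that the estimator lies in the span of $M$ kernels centered at the data. That fact is unavailable for \eqref{eq:problem}, even when $m=d$. In this case, Theorem~\ref{thm:main} shows that learned centers and an $\ell^1$-penalty reduce the exponent from $j$ to $\lceil j/2\rceil$, and that no kernel in $\A_d$ reduces it further.

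For variation spaces, the adaptivity of univariate neurons to multi-index structure is due to Bach~\cite{Bach}. Our upper bound for $m=1$ and Proposition~\ref{prop:both} follow the same principle. Estimation rates for ReLU networks~\cite{PN} and approximation rates for multivariate ridge functions~\cite{GSSV} are known in fixed dimension. We are not aware of earlier sharp high-dimensional sample thresholds for \eqref{eq:problem} with growing arity.

The idea of proving a lower bound by constructing an interpolant that is cheaper than the target is not ours. Ardeshir, Hsu, and Sanford~\cite{AHS} used it for parities, and Parkinson, Ongie, Willett, Shamir, and Srebro~\cite{POWSS} used it for a depth separation. Both treat ReLU networks. Memorization by small weights and by linearized neurons is studied in~\cite{BELM,MZ}. Theorem~\ref{thm:interp} requires two further ingredients. One is a reduction that is uniform over all nonlinearities in $\A_m$. The other is an operator-norm estimate that uses all the degrees of freedom of a plane and gives the sharp dependence on $w$.

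Finally, an exponent close to $j/2$ also appears in correlational statistical query lower bounds~\cite{DLS}. Those bounds restrict computation, whereas ours hold for exact minimizers. Ours also hold when the target has a linear component that already reveals the relevant direction.

\appendix

\section{Proof of Theorem~\ref{thm:interp}}\label{app:interp}

By rotation invariance, we assume that $U$ selects the first $r$ coordinates. Additional samples can only increase the interpolation cost, so we take $M=\lfloor d^{-\delta}M_j\rfloor$. By \eqref{eq:range},
\begin{equation}\label{eq:Mlarge}
w\le M\le d^j,\qquad wd\le2mM.
\end{equation}
We have $|y|_\infty\lessapprox1$ w.o.p. Put $\Lambda=d^{\delta/(30j)}$, so that $\Lambda^{60}\le m$. In view of Lemma~\ref{lem:corr}, it suffices to prove that, w.o.p.,
\begin{equation}\label{eq:goal}
\cost_\rho(y)\lessapprox d^{-\delta/2}\Lambda^{6j}m^{j/2}/I\quad\text{for all }\rho\in\A_m.
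\end{equation}
None of the events below depends on $\rho$.

\paragraph{Part (i): Nonlinearities Dominated by High Frequencies}
Suppose that $\nu((1,\infty))\ge d^{4j}I$, and let $\omega_0^2=4j\log d$. Since $\nu((1,\omega_0])\le d^{2j}I$, we have $\nu((\omega_0,\infty))\ge d^{4j}I/2$.

Fix one weight matrix $A$. W.o.p., $|A(x_i-x_l)|^2\ge m$ for all $i\ne l$. Lemma~\ref{lem:bessel} gives $|\psi_m(z)|\le2d^{-2j}$ for $z\ge\omega_0^2$. The matrix $(\psi_m(\omega^2|A(x_i-x_l)|^2/m))_{i,l}$ is positive semidefinite for every $\omega$. For $\omega>\omega_0$, it is at least $\Id/2$ by diagonal dominance. Thus, the matrix $(\rho(Ax_i-Ax_l))_{i,l}$ has smallest eigenvalue at least $d^{4j}I/4$. Interpolation with the neurons $(A,Ax_l)$ gives $\cost_\rho(y)\le4M|y|_\infty d^{-4j}/I$, which implies \eqref{eq:goal}. From now on, we assume that
\begin{equation}\label{eq:low}
\nu((1,\infty))<d^{4j}I.
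\end{equation}

\paragraph{Part (ii): Multilinear Features}
We shall interpolate with products of $b$ bilinear forms and $q-2b$ linear forms. The parameters are chosen as follows.
\begin{itemize}
\item If $w\ge8j$, let $q\ge2$ be the least integer with $M_j\le d^q$, let $b=\lfloor q/2\rfloor$, and let $\ell$ be the largest power of two not exceeding $w/(8j)$.
\item If $w<8j$, then $k<8j$ for large $d$, and $M_j\asymp d^{\lceil j/2\rceil}$. Let $q=\lceil j/2\rceil$, $b=0$, and $\ell=1$.
\end{itemize}
Let $p=q-b$ be the number of factors. In both cases $q\le j$, and $2p\le j$ if $j$ is even. Moreover,
\begin{equation}\label{eq:choice}
M\lesssim d^{-\delta}\min\{d^q,\ d\,m^{j-q}\ell^{1+b}\}.
\end{equation}
To see this in the first case, note that $M_j$ is at most the $q$th maximum in \eqref{eq:threshold}. This maximum is its second entry, by the minimality of $q$ if $q\ge3$ and directly if $q=2$. The second case is immediate.

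Choose disjoint sets $C_1,\dots,C_q\subset\{r+2,\dots,d\}$ whose common size $n\asymp d$ is the largest multiple of $\ell$ not exceeding $d/(4j)$. For $a\ge2$, partition $C_a$ into groups, which have size $\ell$ if $a\le2b$ and size one otherwise. A \emph{cell} is a product $J=J_1\times\dots\times J_q$, where $J_1=C_1$ and $J_a$ is a group in $C_a$ for $a\ge2$.

For each cell, fix a set $S=S_J$ of $m$ coordinates with two properties. It contains $r+1$ and all $J_a$ with $a>2b$. For each $a\le b$, it contains one of $J_{2a-1},J_{2a}$ and is disjoint from the other. Such a set exists. If $m\le d/2$, include the sets $J_{2a}$; at most $b\ell+2\le m$ coordinates are then required and at most $d/4\le k$ are forbidden. If $m>d/2$, exclude the sets $J_{2a}$; at most $d/4+1\le m$ are required and $b\ell\le k$ are forbidden.

Put $\zeta_J(x)=(|x_S|^2/m-1,\ x_{r+1}/\sqrt m)$. W.o.p., for all samples and cells,
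\begin{equation}\label{eq:good}
|x_i|_\infty\lessapprox1,\quad|x_{i,C_a}|^2\asymp d,\quad|\zeta_J(x_i)|\le\Lambda^{-5},\quad|x_{i,J_a}|\le2\sqrt m\ \ (a\ge2).
\end{equation}
We call a function
\[
H(x)=\prod_{a\le b}x_{J_{2a}}^\T B_ax_{J_{2a-1}}\prod_{a>2b}u_a^\T x_{J_a}
\]
\emph{tame} if $\|B_a\|\le1$, $|u_a|\le1$, and $|B_ax_{i,J_{2a-1}}|\le2\sqrt m$ for all $a$ and $i$.

\paragraph{Part (iii): Realization of Tame Functions by Neurons}
We claim that there is a deterministic family of $d^{O(1)}$ functions $\chi:\R^2\to[1/2,2]$ with the following property on the event \eqref{eq:good}. Each $\rho$ that satisfies \eqref{eq:low} has a member $\chi$ of the family such that, for every cell $J$ and every tame $H$ on it, some $\mu$ satisfies
\begin{equation}\label{eq:realize}
\|\mu\|_\M\lesssim\mathcal C:=\Lambda^{6j}m^{q/2}/I,\qquad
\max_i|f_\mu(x_i)-\chi(\zeta_J(x_i))H(x_i)|\le d^{-2j-5}.
\end{equation}

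Let $s$ attain the maximum in \eqref{eq:I}, and define
\[
T=\sqrt m/s,\qquad\beta=\int_0^{\Lambda s}(\omega/s)^{2p}e^{-\omega^2/(2s^2)}\,d\nu(\omega).
\]
If $s<1$, then $\beta\gtrsim\nu(E_s)\ge s^{-j}I$. If $s=1$, then \eqref{eq:low} shows that $E_1\cap(0,\Lambda]$ carries at least half of the integral $I$. On that set $\omega^{2p-j}\gtrsim\Lambda^{-j}$, since $2p\le j$ for even $j$ and $\omega>1/2$ for odd $j$. Also, every band with $s<s'<1$ has $\nu(E_{s'})\lesssim(s')^{-j}I$, and $\nu((1/2,1])\lesssim I$. Together with \eqref{eq:low}, these bounds give
\begin{equation}\label{eq:beta}
\beta\gtrsim\Lambda^{-j}s^{-j}I,\qquad\nu((s,\infty))\lesssim d^{5j}\beta.
\end{equation}

Define $F$ by $F(|t|^2/T^2-1)=(-2)^p\rho(t)/\beta$. The low-frequency part of $F^{(p)}$ is the entire function
\[
G(z)=\frac{(-2)^p}{\beta}\int_0^{\Lambda s}(\omega/s)^{2p}\,\psi_m^{(p)}\bigl((\omega/s)^2(1+z)\bigr)\,d\nu(\omega).
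\]
Lemma~\ref{lem:bessel} and \eqref{eq:beta} show that, for every fixed $N$ and uniformly in $\rho$,
\begin{equation}\label{eq:G}
G(z)=1+o(1)\ \ (z\in\mathbb C,\ |z|\le\Lambda^{-3}),\qquad
F^{(p)}(z)=G(z)+O(d^{-N})\ \ (z\in[-\tfrac12,\tfrac12]).
\end{equation}

We attach a parameter $\theta_a$ to each of the $p$ factors of $H$. For $a\le b$, let $\Omega_a$ be the skew-symmetric matrix with
\[
(\Omega_ax)_{J_{2a}}=B_ax_{J_{2a-1}},\qquad(\Omega_ax)_{J_{2a-1}}=-B_a^\T x_{J_{2a}},
\]
and all other coordinates zero. Extend each $u_a$ by zero. For real $\theta$, the map
\[
x\mapsto\Bigl(e^{\sum_{a\le b}\theta_a\Omega_a}x+T\sum_{a>2b}\theta_au_a+\sqrt{T^2-m}\,e_{r+1}\Bigr)_S
\]
has the form $A_\theta x-t_\theta$ with $(A_\theta,t_\theta)\in\Xi_k$. The factors involve disjoint coordinates. Hence,
\[
\frac{|A_\theta x-t_\theta|^2}{T^2}-1=z_0+\sum_az_a(\theta_a),\qquad z_0=s^2\zeta_1+2s\sqrt{1-s^2}\,\zeta_2,
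\]
where $\zeta=\zeta_J(x)$ and the $z_a$ are entire functions that vanish at zero.

Let $x$ be a sample and let $\theta_a$ be complex with $|\theta_a|\le1$. For a bilinear factor, tameness and \eqref{eq:good} give
\[
|e^{\theta_a\Omega_a}x-x|\lesssim|\theta_a||\Omega_ax|\lesssim|\theta_a|\sqrt m.
\]
Since $|x_S|\le2\sqrt m$, it follows that $|z_a(\theta_a)|\lesssim s^2|\theta_a|$. Also, $z_a'(0)=\pm2T^{-2}x_{J_{2a}}^\T B_ax_{J_{2a-1}}$, with a sign that depends only on $S$. For a linear factor, $z_a(\theta_a)=\theta_a^2+2\theta_au_a^\T x/T$, and $|u_a^\T x|/T\le2s$.

Write $z_a^+$ and $z_a^-$ for the even and odd parts of $z_a$. Antisymmetrization in each parameter gives
\begin{align*}
\Theta(\theta)&:=2^{-p}\sum_{\epsilon\in\{\pm1\}^p}\Bigl(\prod_a\epsilon_a\Bigr)F\Bigl(z_0+\sum_az_a(\epsilon_a\theta_a)\Bigr)\\
&=\Bigl(\prod_az_a^-\Bigr)\,2^{-p}\int_{[-1,1]^p}F^{(p)}\Bigl(z_0+\sum_a(z_a^++\tau_az_a^-)\Bigr)\,d\tau
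\end{align*}
for small real $\theta$. As a function of $x$, the first expression is a network of cost at most $2^p/\beta$. Let $\Theta_0$ be the second expression with $G$ in place of $F^{(p)}$. We have $|\prod_az_a^-|\lesssim s^q$. By \eqref{eq:G}, $\Theta_0$ is holomorphic and $O(s^q)$ on the polydisc of radius $\Lambda^{-4}$, and $\Theta-\Theta_0=O(s^qd^{-N})$ at its real points. Furthermore,
\[
\Bigl(\prod_a\partial_{\theta_a}\Bigr)\Theta_0(0)=\pm2^pT^{-q}G(z_0)H(x).
\]

In each variable, apply to $\Theta$ a finite-difference formula for the first derivative at zero, with step $\Lambda^{-5}$, that is exact on polynomials of a fixed degree $N'\ge p$. By Cauchy's estimates, the result differs from the last display by
\[
O\bigl(s^q\Lambda^{5p}(\Lambda^{-N'}+d^{-N})\bigr).
\]
Now multiply by $\pm2^{-p}T^q$. Since $T^qs^q=m^{q/2}$, suitable $N$ and $N'$ make the error smaller than any prescribed power of $1/d$. By \eqref{eq:beta} and $q\le j$, the cost is $O(\Lambda^{5p}T^q/\beta)=O(\mathcal C)$.

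Finally, regard $G(z_0)$ as a function of $\Lambda^4\zeta$. It is holomorphic and bounded by $2$ on the unit bidisc, and it is evaluated only at points of norm at most $1/\Lambda$. Truncate its Taylor series at a large fixed degree, round the coefficients to multiples of a large fixed power of $1/d$, and clip the values to $[1/2,2]$. This produces only $d^{O(1)}$ functions $\chi$. Since $|H(x_i)|\lesssim m^{q/2}$, we obtain \eqref{eq:realize}.

\paragraph{Part (iv): Conditioning of the Gram Matrix}
A union bound allows us to fix $\chi$ from now on. For $\alpha\in C_1\times\dots\times C_q$ in the cell $J$, define
\[
V_\alpha=\bigl(\chi(\zeta_J(x_i))\,x_{i,\alpha_1}\cdots x_{i,\alpha_q}\bigr)_{i\le M},\qquad K=\sum_\alpha V_\alpha V_\alpha^\T.
\]
We claim that, w.o.p.,
\begin{equation}\label{eq:gram}
\lambda_{\min}(K)\gtrsim d^q.
\end{equation}
Let $K^{\alpha_1\dots\alpha_a}$ be the partial sum with the first $a$ indices fixed. We show by downward induction that $\|K^{\alpha_1\dots\alpha_a}\|\lessapprox M+d^{q-a}$. For $a=q$, this follows from \eqref{eq:good}.

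Condition on everything except the signs of the sample coordinates in $C_a$. The quantities $\zeta_J(x_i)$ do not depend on these signs. As $\alpha_a$ varies, the matrices $K^{\alpha_1\dots\alpha_a}$ are fixed positive semidefinite matrices conjugated by independent diagonal sign matrices. Their norms are fixed, and the conditional mean of their sum is its diagonal, whose entries are $\lessapprox d^{q-a+1}$. The matrix Chernoff bound gives the induction step.

For $a=1$, use the lower bound instead. We have $K_{ii}\ge\frac14\prod_a|x_{i,C_a}|^2\gtrsim d^q$, while the summands have norm $\lessapprox M+d^{q-1}\lesssim d^{q-\delta}$. This proves \eqref{eq:gram}.

\paragraph{Part (v): The Interpolant and Its Cost}
Since $\ell$ is a power of two, tensor products of the four matrices $\left(\begin{smallmatrix}1&0\\0&\pm1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\\pm1&0\end{smallmatrix}\right)$ give $\ell^2$ orthogonal matrices $O$ such that the $\ell^{-1/2}O$ form an orthonormal basis of $\R^{\ell\times\ell}$. A \emph{pattern} $\pi$ consists of a cell $J$ and of such a matrix $O_a$ for each $2\le a\le b$. There are $n^{q-1}/\ell$ patterns. Put $\xi_J(x)=x_{J_2}$ if $b\ge1$ and $\xi_J(x)=1$ if $b=0$, and define
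\begin{align*}
h_\pi(x)&=\chi(\zeta_J(x))\prod_{2\le a\le b}\frac{x_{J_{2a}}^\T O_ax_{J_{2a-1}}}{\sqrt\ell}\prod_{a>\max\{2b,1\}}x_{J_a},\\
\Phi_\pi(x)&=h_\pi(x)\,\xi_J(x)\,x_{C_1}^\T\in\R^{\ell\times n}.
\end{align*}
Hypercontractivity gives $|h_\pi(x_i)|\lessapprox1$ w.o.p. Parseval's identity gives $K_{il}=\sum_\pi\langle\Phi_\pi(x_i),\Phi_\pi(x_l)\rangle_F$. Thus, for any $y'\in\R^M$,
\[
y'_l=\sum_\pi\langle W_\pi,\Phi_\pi(x_l)\rangle_F,\qquad W_\pi=\sum_i(K^{-1}y')_i\Phi_\pi(x_i).
\]
Suppose that a number $\kappa$ satisfies
\begin{equation}\label{eq:kappa}
\|W_\pi\|\le\kappa,\qquad|W_\pi x_{l,C_1}|\le\kappa\sqrt m\qquad\text{for all }\pi,l.
\end{equation}
Then $\langle W_\pi,\Phi_\pi\rangle_F=\kappa\,\ell^{-(b-1)/2}\chi(\zeta_J)H$ for a tame $H$. Summing \eqref{eq:realize} over the patterns gives a network with
\begin{equation}\label{eq:fit}
\|\mu\|_\M\lesssim\kappa\,d^{q-1}\ell^{-(b+1)/2}\,\mathcal C,\qquad\max_l|f_\mu(x_l)-y'_l|\le\kappa\,d^{-j-5}.
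\end{equation}

We first apply this crudely. If $|y'|_\infty\le1$, then $|K^{-1}y'|_1\lesssim Md^{-q}\lesssim1$. Also, $\|\Phi_\pi(x_i)\|\lessapprox d$. Hence, \eqref{eq:kappa} holds with $\kappa=d^2$, and the residual in \eqref{eq:fit} is at most $1/2$. Iterating on the residual and summing the measures gives
\begin{equation}\label{eq:crude}
\cost_\rho(y')\lesssim d^{j+1}\mathcal C\,|y'|_\infty\qquad\text{for all }y'\in\R^M.
\end{equation}

For the actual labels, a much smaller $\kappa$ is available. Generate $x_i$ from a standard Gaussian vector $\tilde x_i$ by multiplying its block $C_1$ by an independent sign $\epsilon_i$. The labels do not depend on these signs, and $\Phi_\pi(x_i)=\epsilon_i\Phi_\pi(\tilde x_i)$. If $\tilde K$ is the Gram matrix built from the $\tilde x_i$, then for $y'=y$,
\[
W_\pi=\sum_i(Q\epsilon)_i\Phi_\pi(\tilde x_i),\qquad Q=\tilde K^{-1}\diag(y),\qquad\|Q\|\lessapprox d^{-q}.
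\]
Condition on the $\tilde x_i$ and on $y$. For any matrices $Z_i$, the matrices $Z_l'=\sum_iQ_{il}Z_i$ satisfy $\sum_lZ_l'(Z_l')^\T\preceq\|Q\|^2\sum_iZ_iZ_i^\T$, and likewise for their transposes. The bound for Rademacher series therefore gives, w.o.p.,
\begin{equation}\label{eq:series}
\Bigl\|\sum_i(Q\epsilon)_iZ_i\Bigr\|^2\lessapprox d^{-2q}\Bigl(\Bigl\|\sum_iZ_iZ_i^\T\Bigr\|+\Bigl\|\sum_iZ_i^\T Z_i\Bigr\|\Bigr).
\end{equation}
We estimate the parenthesis by the norm bound for Gaussian matrices and by \eqref{eq:Mlarge}. For $Z_i=\Phi_\pi(\tilde x_i)$, it is
\[
\lessapprox d(M+\ell)+\ell(M+d)\lesssim Md.
\]
For $Z_i=\Phi_\pi(\tilde x_i)\tilde x_{l,C_1}$, it is
\[
\lessapprox\ell\sum_i(\tilde x_{i,C_1}^\T\tilde x_{l,C_1})^2\lessapprox\ell d(M+d)\lesssim mMd.
\]
Thus, \eqref{eq:kappa} holds with $\kappa\lessapprox d^{-q}\sqrt{Md}\lesssim1$. Apply \eqref{eq:fit}, remove its residual by \eqref{eq:crude}, and use \eqref{eq:choice}. We obtain
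\[
\cost_\rho(y)\lessapprox\Bigl(\sqrt{\frac{M}{d\,\ell^{1+b}}}+d^{-4}\Bigr)\mathcal C\lesssim d^{-\delta/2}m^{(j-q)/2}\,\mathcal C,
\]
which is \eqref{eq:goal}.\qed

\section{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}

\paragraph{Part (i): Expansion of a Neuron and the Bound \eqref{eq:L4}}
Let $\varphi(x)=\rho_\star(Ax-t)$ and $T^2=m+|t|^2$. Then $|Ax-t|^2=T^2(1+Y+Z)$, where
\[
Y=\frac{m(|x|^2/d-1)-2t^\T Ax}{T^2},\qquad Z=\frac{x^\T\bigl(A^\T A-\frac md\Id\bigr)x}{T^2}.
\]
The matrix in $Z$ has trace zero, norm at most one, and squared Frobenius norm $mk/d\le w$. Hence, for $1\le n\lesssim d$,
\begin{equation}\label{eq:moments}
\|Y\|_n\lesssim\sqrt{n/m},\qquad\|Z\|_n\lesssim(\sqrt{wn}+n)/m.
\end{equation}
On the ball $|x|\le2\sqrt d$, we also have $|Y|^2+|Z|\lesssim d/m$.

Write $\varphi=\phi_T(1+Y+Z)$ with $\phi_T(z)=\exp(-T\sqrt{z/m})$. This function is holomorphic and bounded by one in the right half-plane, so its Taylor coefficients at $1$ are bounded by one. Decompose
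\[
\varphi=P_\varphi+R_\varphi,\qquad P_\varphi=\sum_{a+2b<q}\frac{\phi_T^{(a+b)}(1)}{a!\,b!}Y^aZ^b.
\]
The polynomial $P_\varphi$ lies in the space $\mathcal V$ spanned by the functions $|x|^{2a}P(x)$ with $a<q$ and $\deg P<q$. This space has dimension $O(d^{q-1})$. At every point,
\begin{equation}\label{eq:remainder}
|R_\varphi|\lesssim\sum_{a+2b\in\{q,q+1\}}|Y|^a|Z|^b\qquad\text{and}\qquad|R_\varphi|\lesssim|Y|^q+|Z|^{q/2}.
\end{equation}
For $|Y|+|Z|\le1/2$, both bounds follow from the Taylor series, since each omitted monomial is divisible by one with $a+2b\in\{q,q+1\}$. Otherwise, $|R_\varphi|\le1+|P_\varphi|\lesssim(|Y|+|Z|^{1/2})^q$, which is dominated by both right-hand sides.

The first bound, \eqref{eq:moments}, H\"older's inequality, and $w\le m$ give
\begin{equation}\label{eq:R4}
\|R_\varphi\|_4\lesssim\sqrt{v_q}.
\end{equation}
After integration against $\mu$, every $f\in\F_B$ is the sum of a remainder of $L^4$-norm $O(B\sqrt{v_q})$ and a member of $\mathcal V$ of $L^2$-norm $O(1+B\sqrt{v_q})$. Hypercontractivity proves \eqref{eq:L4}.

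\paragraph{Part (ii): High Moments of the Remainder}
Let $\bar R_\varphi$ equal $R_\varphi$ on $|x|\le2\sqrt d$ and zero elsewhere. Use the first bound in \eqref{eq:remainder} for $n\le w$ and the second for $n\ge w$. This gives
\[
\|\bar R_\varphi\|_n\lesssim\begin{cases}
\sqrt{v_q}\,n^{\lceil q/2\rceil/2},&1\le n\le w,\\
(\min\{n,d\}/m)^{q/2},&n\ge w.
\end{cases}
\]
The two expressions agree at $n=w$. After division by $n$, the bound is monotone on $[1,w]$, nondecreasing on $[w,d]$, and decreasing afterwards. Its maximum is thus attained at $n=1$ or $n=d$, and
\[
\|\bar R_\varphi\|_n\lesssim nK_0,\qquad K_0=\sqrt{v_q}+d^{q/2-1}m^{-q/2}.
\]
For $n\ge3$, the Cauchy--Schwarz inequality and \eqref{eq:R4} now give
\begin{equation}\label{eq:bern}
\|\bar R_\varphi\|_n^n\le\|\bar R_\varphi\|_4^2\,\|\bar R_\varphi\|_{2n-4}^{n-2}\lesssim v_q\,n!\,(CK_0)^{n-2}.
\end{equation}
The final bound also holds for $n=2$. Since $v_q\ge wm^{-q}$, the hypothesis on $M$ implies
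\begin{equation}\label{eq:K0}
dwK_0^2\lesssim(dw+d^{q-1})v_q\lesssim Mv_q.
\end{equation}

\paragraph{Part (iii): The Bound \eqref{eq:rad}}
We have $|Ax-t|=|A^\T Ax-A^\T t|$. A neuron is therefore determined by $A^\T t\in\R^d$ and by an orthonormal frame of $\min\{m,k\}$ vectors in $\R^d$. Neurons with $|t|\ge2d^{3j}$ are bounded pointwise by $d^{-3j}(1+|x|)$. A volumetric covering of the remaining parameters gives a finite set $\mathcal H$ of neurons, with $D=\log(2|\mathcal H|)\lesssim dw\log d$, such that every neuron is pointwise within $d^{-3j}(1+|x|)$ of a member of $\mathcal H\cup\{0\}$.

Each $f\in\F_B$ can thus be replaced by some $f'=\sum_{\varphi\in\mathcal H}c_\varphi\varphi$ with $\sum|c_\varphi|\le B$ and $\|f'\|_2\le2$. This changes the Rademacher average by $O(M^{-1/2})$. Let $\Pi$ be the orthogonal projector onto $\mathcal V$. Then,
\[
f'=\Pi f'+\sum_\varphi c_\varphi R_\varphi-\sum_\varphi c_\varphi\Pi R_\varphi.
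\]
We bound the contributions of these three terms.

The first lies in a ball of radius $2$ in $\mathcal V$ and contributes at most $2\sqrt{\dim\mathcal V/M}$.

For the second, $|R_\varphi(x)|\lesssim(1+|x|)^{2q}$ uniformly in $\varphi$. Replacing $R_\varphi$ by $\bar R_\varphi$ therefore causes an error that is exponentially small in $d$. Bernstein's inequality, \eqref{eq:bern}, and \eqref{eq:K0} bound the rest by
\[
O\bigl(B\sqrt{v_qD/M}+BK_0D/M\bigr)\lessapprox B\sqrt{dw\,v_q/M}.
\]

For the third, let $\Psi(x)$ be the vector of values of an orthonormal basis of $\mathcal V$. The polynomial $|\Psi|^2$ has mean $\dim\mathcal V$, so $|\Psi(x_i)|^2\lessapprox d^{q-1}\le M$ w.o.p. The matrix Chernoff bound, applied after truncation, shows that $\Sigma=M^{-1}\sum_i\Psi(x_i)\Psi(x_i)^\T$ satisfies $\|\Sigma\|\lessapprox1$ w.o.p. The same holds in expectation because $\E\|\Sigma\|^2$ is polynomially bounded. By \eqref{eq:R4},
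\[
\frac1M\sum_i(\Pi R_\varphi)(x_i)^2\lesssim\|\Sigma\|v_q\qquad\text{for all }\varphi.
\]
Conditionally on the inputs, the sub-Gaussian maximal inequality over $\mathcal H$ applies. After taking expectations, the third term contributes $\lessapprox B\sqrt{v_qD/M}$. Adding the three bounds proves \eqref{eq:rad}.\qed

\end{document}
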